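\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Regret Bound for\\ Information-Directed Sampling in Causal Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information-Directed Sampling (IDS) chooses interventions by weighing expected regret against information about the optimal decision. For contextual causal bandits with $K$ interventions, Elahi, Kocaoglu and Ghasemi bounded the Bayesian regret of IDS when both quantities are estimated from posterior samples. We give a short, self-contained proof of their theorem, including its confidence bounds. The one-round regret of Thompson Sampling is a sum of $K$ covariances, which bounds the information ratio. The total information gain is the expected logarithm of a product whose mean is at most one for each fixed policy, which bounds it by the entropy of the optimal policy. The analysis needs only the inequalities of Jensen, Cauchy--Schwarz and Hoeffding. It also gives slightly more than the original: the information-ratio constant drops from $K/2$ to the optimal $(K-1)/2$, and the confidence interval for the information gain becomes narrower.
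\end{abstract}

\section{Introduction}

A learner in a multi-armed bandit problem has to collect reward while it is still finding out which action is best. In a causal bandit the actions are interventions on one causal model, so an observation made under one action is informative about the others \cite{llr,lb}. A Bayesian learner uses this link through a posterior over the model. Thompson Sampling plays each action with its posterior probability of being optimal. Information-Directed Sampling (IDS) minimizes the \emph{information ratio}, the squared expected regret divided by the information gained about the optimal action.

Elahi, Kocaoglu and Ghasemi \cite{ekg} analyze both algorithms for contextual causal bandits with non-manipulable variables. Their main result, Theorem~2, concerns IDS run on Monte Carlo estimates. It states that all confidence intervals hold with probability at least $1-\delta'$ and that
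\begin{equation}\label{eq:source}
\E[\Reg_T]\le
\sqrt{H(\Pi^\star)\Big(\frac{TK}{2}+2\sum_{t=1}^T\E[\gamma_t\one_{\mathcal E_t}]\Big)}+\delta'.
\end{equation}
Here $\Pi^\star$ is the optimal map from contexts to the $K$ actions, $\mathcal E_t$ is the event that the intervals of round $t$ hold, and $\gamma_t$ is the oscillation of the information ratio over those intervals. The proof rests on three estimates: a bound on the information ratio, a bound on the total information gain, and a bound on the Monte Carlo error.

Russo and Van Roy \cite{rvr16,rvr18} introduced the first two estimates. For the ratio, they expand the information gain into $K^2$ relative entropies, discard the off-diagonal ones, and apply Pinsker's inequality to the rest. For the total gain, they use the chain rule for mutual information. Bubeck and Sellke \cite{bs} give a compact account of this argument, and Hao, Lattimore and Qin \cite{hlq} apply the chain rule to contextual IDS. Neu et al.\ \cite{neu} use convex conjugacy and a telescoping product of likelihoods instead. They measure information about the whole parameter, so their bounds involve its entropy or a covering number in place of $H(\Pi^\star)$. These analyses do not include the Monte Carlo term in \eqref{eq:source}.

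We prove the whole theorem with one application of Jensen's inequality at the center of each estimate.

\begin{itemize}
\item \textbf{Information ratio.} We write the regret of Thompson Sampling as a sum of covariances and bound each by a product of standard deviations. There is no expansion into relative entropies and no conjugate function to compute. The resulting constant is $(K-1)/2$, which is optimal.

\item \textbf{Total information gain.} We multiply the one-round likelihood ratios along each fixed policy and average over policies. This replaces the chain rule and the data-processing inequality. Contexts, side observations and Monte Carlo draws need no separate treatment.

\item \textbf{Monte Carlo error.} We compare only entropies of the binary reward. This replaces the maximal coupling and Fano argument that \cite{ekg} applies to three alphabets, and it gives a smaller radius.
\end{itemize}

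Several ingredients are borrowed. The Cauchy--Schwarz reduction of regret to the first two estimates is from \cite{rvr16}. The comparison of IDS with Thompson Sampling is from \cite{rvr18}, as is the variance bound \eqref{eq:var}, an averaged form of Pinsker's inequality for one bit. The perturbation step that produces $2\gamma_t$ is from \cite{ekg}. A covariance appears, for another purpose, in the description of two-armed Thompson Sampling by Qu, Namkoong and Zeevi \cite{qnz}. Our product argument adapts the gambling interpretation of information \cite{kelly,bc} and is related to the product in \cite{neu}. Inequality \eqref{eq:cont} is the binary case of a theorem of Alhejji and Smith \cite{as}, and we prove it with the smoothing idea of Berta et al.\ \cite[Proposition~A.1]{berta}.

\section{Preliminaries}

Logarithms are natural and $H$ denotes Shannon entropy. We write
\[
h(u):=-u\log u-(1-u)\log(1-u),\qquad \bar h(u):=h(\min\{u,1/2\}).
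\]
If $P$ is the law of a finite-valued pair $(X,Y)$, we use the same letter for its marginals and conditionals. Its mutual information is
\begin{equation}\label{eq:mi}
I(P):=\E_P\log\frac{P(X,Y)}{P(X)P(Y)}=H_P(Y)-H_P(Y\mid X),
\end{equation}
where $H_P(Y\mid X):=-\E_P\log P(Y\mid X)$. The total variation distance between $P$ and $Q$ is $\frac12\|P-Q\|_1$. Hoeffding's inequality \cite{hoeffding} says that an average of $N$ independent $[0,1]$-valued variables differs from its mean by more than $s$ with probability at most $2e^{-2Ns^2}$.

\section{Bayesian Formulation for Causal Bandits}

Let $\A$ be a set of $K\ge2$ interventions and $\mathcal C$ a finite set of contexts. A parameter $\theta$ is drawn from a known prior. Rewards are binary, with mean $\mu_\theta(a,c)$ for action $a$ in context $c$. Let $\Pi_\theta(c)$ maximize $\mu_\theta(\cdot,c)$, with a fixed rule for ties, and write $\Pi^\star$ for the random map $\Pi_\theta$. In \cite{ekg}, $\theta$ lists the conditional probability tables of a causal graph, the prior is a product of Dirichlet laws, and $\A$ consists of the possibly optimal interventions. Our results hold for any prior and any action set of size $K$.

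In round $t$ the learner observes a context $C_t$, whose law may depend on $\theta$. It computes a distribution $\pi_t$ on $\A$, possibly using private randomness, and draws $A_t\sim\pi_t$. It then observes the reward $Y_t$ and the non-intervened variables. Let $\nu_t$ be the posterior of $\theta$ given $C_t$ and the observations of earlier rounds. Let $\mathcal H_t$ be generated by everything the learner has observed or drawn, up to and including $A_t$. The learner's randomness is independent of the environment and each reward is generated afresh, so
\begin{equation}\label{eq:model}
\Prob(\theta\in\cdot\mid\mathcal H_t)=\nu_t,\qquad
\Prob(Y_t=1\mid\theta,\mathcal H_t)=\mu_\theta(A_t,C_t).
\end{equation}
These are the only properties of the model that we use.

Put $q_\theta(1\mid a,c):=\mu_\theta(a,c)$ and $q_\theta(0\mid a,c):=1-\mu_\theta(a,c)$. For $a,b\in\A$ and $y\in\{0,1\}$, define
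\begin{align}
\Delta_t(a)&:=\int\Big(\max_{a'}\mu_\theta(a',C_t)-\mu_\theta(a,C_t)\Big)\,\nu_t(d\theta),\label{eq:delta}\\
P_{t,a}(b,y)&:=\int\one\{\Pi_\theta(C_t)=b\}\,q_\theta(y\mid a,C_t)\,\nu_t(d\theta),
\qquad g_t(a):=I(P_{t,a}).\label{eq:table}
\end{align}
Thus $\Delta_t(a)\in[0,1]$ is the expected regret of $a$, and $g_t(a)\in[0,\log2]$ is its information gain. The table $P_{t,a}$ is the joint posterior law of the optimal action and the reward of $a$. Its first marginal does not depend on $a$ and is denoted by $p_t$.

For a function $v$ and a distribution $\pi$ on $\A$, write $v(\pi):=\sum_a\pi(a)v(a)$. By \eqref{eq:model}, the Bayesian regret is
\begin{equation}\label{eq:regret}
\E[\Reg_T]:=\E\sum_{t=1}^T\big(\mu_\theta(\Pi^\star(C_t),C_t)-Y_t\big)
=\E\sum_{t=1}^T\Delta_t(\pi_t).
\end{equation}

\section{Thompson Sampling for Causal Bandits}

Thompson Sampling is the policy $\pi_t=p_t$. The next two lemmas hold whichever policy generates the history, so they also apply to IDS. All proofs are in Appendix~\ref{app}.

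\begin{lemma}[Information Ratio]\label{lem:ratio}
In every round, $\Delta_t(p_t)^2\le\frac{K-1}{2}\,g_t(p_t)$.
\end{lemma}

\begin{lemma}[Total Information Gain]\label{lem:total}
Every policy satisfies $\E\sum_{t=1}^T g_t(\pi_t)\le H(\Pi^\star)$.
\end{lemma}

\begin{theorem}\label{thm:ts}
Let $\Gamma\ge0$. If a policy satisfies $\Delta_t(\pi_t)\le\Gamma\sqrt{g_t(\pi_t)}$ almost surely for all $t\le T$, then
\[
\E[\Reg_T]\le\Gamma\sqrt{T\,H(\Pi^\star)}.
\]
Thompson Sampling satisfies this condition with $\Gamma=\sqrt{(K-1)/2}$.
\end{theorem}

Since $H(\Pi^\star)\le|\mathcal C|\log K$, this contains Theorem~1 and Corollary~1 of \cite{ekg}.

The constant in Lemma~\ref{lem:ratio} cannot be lowered for general priors. Take a single context, let $\theta$ be uniform on $\A$, and let action $a$ have mean $\frac12+\varepsilon(\one\{a=\theta\}-\frac1K)$. Since $h(\frac12+x)=\log2-2x^2+O(x^4)$, every action has
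\[
\Delta_1(a)=\varepsilon\,\frac{K-1}{K},\qquad
g_1(a)=2\varepsilon^2\,\frac{K-1}{K^2}+O(\varepsilon^4).
\]
The information ratio of every distribution on $\A$ therefore tends to $(K-1)/2$ as $\varepsilon\downarrow0$.

\section{Information-Directed Sampling for Causal Bandits}

For vectors $\Delta,g\ge0$ indexed by $\A$, let
\[
\Psi(\pi;\Delta,g):=\frac{\Delta(\pi)^2}{g(\pi)},
\]
with $0/0:=0$ and $x/0:=+\infty$ for $x>0$. Exact IDS minimizes $\Psi(\cdot\,;\Delta_t,g_t)$. The Monte Carlo version draws $N$ independent samples from $\nu_t$ and substitutes their empirical distribution for $\nu_t$ in \eqref{eq:delta} and \eqref{eq:table}. This gives the estimators $\widehat\Delta_t(a)$, $\widehat P_{t,a}$ and $\widehat g_t(a):=I(\widehat P_{t,a})$ of \cite{ekg}. For $\delta\in(0,1)$, the radii used there are
\[
r_N^\Delta:=\sqrt{\frac2N\log\frac2\delta},\qquad
r_N^g:=\phi_K(K\beta)+\phi_2(2\beta)+\phi_{2K}(2K\beta),\qquad
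\beta:=\sqrt{\frac1{2N}\log\frac{2(3K+2)}{\delta}},
\]
where $\phi_m(\epsilon):=h(u)+u\log(m-1)$ at $u=\min\{\epsilon/2,\,1-1/m\}$.

\begin{lemma}[Concentration of the Estimates]\label{lem:mc}
Let $\rho_N:=\bar h(\beta)+\bar h(K\beta)$. For fixed $t$ and $a$, each of the inequalities
\[
|\widehat\Delta_t(a)-\Delta_t(a)|\le r_N^\Delta,\qquad
|\widehat g_t(a)-g_t(a)|\le\rho_N
\]
holds with probability at least $1-\delta$. Moreover, $\rho_N\le r_N^g$.
\end{lemma}

\paragraph{Algorithm (Monte Carlo IDS).}
Fix $T,N\in\mathbb N$ and $\delta'\in(0,1)$. Set $\delta:=\delta'/(2TK)$ and fix a radius $r\ge\rho_N$. In round $t$, after observing $C_t$:
\begin{enumerate}
\item Compute the estimates. Let $B_t$ be the set of pairs $(\Delta,g)\in[0,1]^{\A}\times[0,\log2]^{\A}$ such that $\|\Delta-\widehat\Delta_t\|_\infty\le r_N^\Delta$ and $\|g-\widehat g_t\|_\infty\le r$.
\item Choose any $(\widetilde\Delta_t,\widetilde g_t)\in B_t$.
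\item Draw $A_t$ from a minimizer $\pi_t$ of $\Psi(\cdot\,;\widetilde\Delta_t,\widetilde g_t)$.
\end{enumerate}
Algorithm~2 of \cite{ekg} is the case $r=r_N^g$. It carries out the last step by searching over pairs of actions, which suffices because some minimizer is supported on at most two actions \cite{rvr18}.

Define the confidence event and the oscillation of the ratio by
\[
\mathcal E_t:=\{(\Delta_t,g_t)\in B_t\},\qquad
\gamma_t:=\sup_{\pi}\ \sup_{(\Delta,g),(\Delta',g')\in B_t}
\big|\Psi(\pi;\Delta,g)-\Psi(\pi;\Delta',g')\big|.
\]
As in \cite{ekg}, $\gamma_t:=+\infty$ if any of these ratios is infinite, and a bound containing an infinite term is read as vacuous. Leaving the regret intervals in $B_t$ unclipped would only increase $\gamma_t$.

\begin{theorem}\label{thm:ids}
Monte Carlo IDS satisfies $\Prob(\bigcap_{t=1}^T\mathcal E_t)\ge1-\delta'$ and
\begin{equation}\label{eq:main}
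\E[\Reg_T]\le
\sqrt{H(\Pi^\star)\Big(\frac{T(K-1)}{2}+2\sum_{t=1}^T\E[\gamma_t\one_{\mathcal E_t}]\Big)}+\delta'.
\end{equation}
\end{theorem}

Taking $r=r_N^g$ and using $K-1\le K$ gives Theorem~2 of \cite{ekg}, with the same algorithm, the same events $\mathcal E_t$ and the same $\gamma_t$.

The ratio of exact IDS is at most that of $p_t$. Lemma~\ref{lem:ratio} and Theorem~\ref{thm:ts} therefore also sharpen Corollary~2 of \cite{ekg}.

\begin{corollary}[Exact IDS]
If $\pi_t$ minimizes $\Psi(\cdot\,;\Delta_t,g_t)$ in every round, then
$\E[\Reg_T]\le\sqrt{\frac{K-1}{2}\,T\,H(\Pi^\star)}$.
\end{corollary}

\section{Conclusion}

The regret guarantee for Monte Carlo IDS follows from a covariance identity, a product of likelihood ratios, and a continuity bound for the entropy of one bit. The argument covers every prior and gives the optimal constant in the information ratio. Like the original, the bound is vacuous when the confidence intervals for the information gain reach zero, and it does not quantify the benefit of mechanisms shared between interventions.

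\appendix

\section{Proofs (Supplementary Material)}\label{app}

\subsection{Proof of Lemma~\ref{lem:ratio}}

Fix the history and the context, and drop the index $t$. Let $\theta\sim\nu$, $X:=\Pi_\theta(C)$ and $M_a:=\E[\mu_\theta(a,C)\mid X]$. Since $h''(u)=-1/(u(1-u))\le-4$, the function $h(u)+2u^2$ is concave. By \eqref{eq:mi} and Jensen's inequality,
\begin{equation}\label{eq:var}
g(a)=h(\E M_a)-\E h(M_a)\ge2\Var M_a.
\end{equation}
The optimal action earns $\sum_a\E[\one\{X=a\}M_a]$ on average, while an action drawn from $p$ earns $\sum_a p(a)\E M_a$. Subtracting, and using Cauchy--Schwarz on each covariance and then on the sum, we get
\[
0\le\Delta(p)=\sum_a\Cov\big(\one\{X=a\},M_a\big)
\le\sum_a\sqrt{(1-p(a))\,p(a)\,\frac{g(a)}2}
\le\sqrt{\frac{K-1}{2}\,g(p)},
\]
because $\sum_a(1-p(a))=K-1$. \qed

\subsection{Proof of Lemma~\ref{lem:total}}

By \eqref{eq:model}, the pair $(\Pi^\star(C_t),Y_t)$ has law $Q_t:=P_{t,A_t}$ given $\mathcal H_t$. For each fixed map $\sigma:\mathcal C\to\A$, define
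\[
W(\sigma):=\prod_{t=1}^T L_t(\sigma(C_t),Y_t),
\qquad
L_t(b,y):=\frac{Q_t(b,y)}{Q_t(b)\,Q_t(y)}\quad(0/0:=0).
\]
For every $b$ we have $\E[L_t(b,Y_t)\mid\mathcal H_t]=\sum_yQ_t(y)L_t(b,y)\le1$. Both $\sigma(C_t)$ and the first $t-1$ factors are $\mathcal H_t$-measurable. Removing the factors from last to first therefore gives $\E W(\sigma)\le1$.

At the random map $\Pi^\star$, definition \eqref{eq:mi} gives $\E[\log L_t(\Pi^\star(C_t),Y_t)\mid\mathcal H_t]=g_t(A_t)$, whose mean is $\E g_t(\pi_t)$. These logarithms are integrable, since each is a signed sum of three log-probabilities with mean absolute value at most $\log(2K)$. With $w(\sigma):=\Prob(\Pi^\star=\sigma)$, Jensen's inequality yields
\[
\E\sum_{t=1}^T g_t(\pi_t)-H(\Pi^\star)
=\E\log\big(w(\Pi^\star)W(\Pi^\star)\big)
\le\log\E\sum_\sigma w(\sigma)W(\sigma)\le0,
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:ts}}

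For any integrable random variables $\Lambda_t\ge0$, Cauchy--Schwarz and Lemma~\ref{lem:total} give
\begin{equation}\label{eq:cs}
\E\sum_{t=1}^T\sqrt{\Lambda_t\,g_t(\pi_t)}
\le\sqrt{H(\Pi^\star)\sum_{t=1}^T\E\Lambda_t}.
\end{equation}
Take $\Lambda_t=\Gamma^2$ and use \eqref{eq:regret}. The statement about Thompson Sampling is Lemma~\ref{lem:ratio}. \qed

\subsection{Proof of Lemma~\ref{lem:mc}}

\paragraph{Step 1: Continuity.}
Let $P$ and $Q$ be laws of a finite-valued pair $(X,Y)$ with $Y$ binary, at total variation distance at most $\tau>0$. We show that
\begin{equation}\label{eq:cont}
|H_P(Y\mid X)-H_Q(Y\mid X)|\le\bar h(\tau).
\end{equation}
Both entropies lie in $[0,\log2]$, so we may assume $\tau<1/2$. Put
\[
f(y\mid x):=(1-\tau)Q(y\mid x)+\tau Q(1-y\mid x),\qquad \ell:=-\log f(Y\mid X),
\]
where $Q(\cdot\mid x)$ is any distribution if $Q(x)=0$. Then
\[
H_P(Y\mid X)\le\E_P\ell
\le\E_Q\ell+\tau\log\frac{1-\tau}{\tau}
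\le H_Q(Y\mid X)-\log(1-\tau)+\tau\log\frac{1-\tau}{\tau}.
\]
The first inequality is Jensen's, since $\E_P[f(Y\mid X)/P(Y\mid X)]\le1$. The second holds because $\tau\le f\le1-\tau$, so $\ell$ ranges over an interval of length $\log\frac{1-\tau}{\tau}$. The third uses $f(y\mid x)\ge(1-\tau)Q(y\mid x)$. The last two terms add up to $h(\tau)$, and exchanging $P$ and $Q$ proves \eqref{eq:cont}.

\paragraph{Step 2: Sampling error.}
Condition on everything that precedes the $N$ posterior draws. The estimate $\widehat\Delta_t(a)$, the $2K$ entries of $\widehat P_{t,a}$, and the marginal $\widehat P_{t,a}(Y=1)$ are unbiased averages of $N$ independent $[0,1]$-valued variables. By Hoeffding's inequality, the first has error above $r_N^\Delta$ with probability at most $2(\delta/2)^4\le\delta$.

Each of the other $2K+1$ averages has error above $\beta$ with probability at most $\delta/(3K+2)$. So with probability at least $1-\delta$, the tables $\widehat P_{t,a}$ and $P_{t,a}$ are within $K\beta$ in total variation and their reward marginals are within $\beta$. Apply \eqref{eq:cont} to the tables, and to the marginals with $X$ constant. By \eqref{eq:mi},
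\[
|\widehat g_t(a)-g_t(a)|\le\bar h(K\beta)+\bar h(\beta)=\rho_N.
\]

\paragraph{Step 3: Comparing the radii.}
The function $h(u)+u\log(m-1)$ has derivative $\log\frac{(m-1)(1-u)}{u}$, so it increases on $[0,1-1/m]$. Hence $\phi_m(2\tau)\ge\bar h(\tau)$ for all $m\ge2$, and $\rho_N\le\phi_2(2\beta)+\phi_{2K}(2K\beta)\le r_N^g$. \qed

\subsection{Proof of Theorem~\ref{thm:ids}}

Lemma~\ref{lem:mc} and a union bound give $\Prob(\mathcal E_t^c)\le2K\delta=\delta'/T$. Summing over $t$ proves the first claim.

For the second, we may assume that the sum in \eqref{eq:main} is finite, so that $\gamma_t<\infty$ almost surely on $\mathcal E_t$. On this event $\Psi_t:=\Psi(\cdot\,;\Delta_t,g_t)$ and $\widetilde\Psi_t:=\Psi(\cdot\,;\widetilde\Delta_t,\widetilde g_t)$ are finite and differ by at most $\gamma_t$ everywhere. Since $\pi_t$ minimizes $\widetilde\Psi_t$, Lemma~\ref{lem:ratio} gives
\[
\Psi_t(\pi_t)\le\widetilde\Psi_t(\pi_t)+\gamma_t
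\le\widetilde\Psi_t(p_t)+\gamma_t
\le\Psi_t(p_t)+2\gamma_t
\le\frac{K-1}{2}+2\gamma_t.
\]
Off $\mathcal E_t$ we use $\Delta_t(\pi_t)\le1$. Thus, with $\Lambda_t:=\frac{K-1}{2}+2\gamma_t\one_{\mathcal E_t}$, almost surely
\[
\Delta_t(\pi_t)\le\sqrt{\Lambda_t\,g_t(\pi_t)}+\one_{\mathcal E_t^c}.
\]
This includes the case $g_t(\pi_t)=0$, because a finite ratio with zero denominator has zero numerator. Sum over $t$, take expectations, and apply \eqref{eq:regret}, \eqref{eq:cs} and $\sum_t\Prob(\mathcal E_t^c)\le\delta'$ to obtain \eqref{eq:main}. \qed

\end{document}
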